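# The Worst-Case Limit of Attention Reuse in Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) evaluates an autoregressive transformer twice, with and without the prompt. Zhou et al. (2026) ask whether this doubling is necessary, and they remove about 25% of the attention computation of trained models by reusing conditional attention. We determine how much any algorithm can save on worst-case weights as the context grows. For $L$-layer transformers on a real RAM, the optimal cost of exact guided logits is $2-1/L$ times that of an unguided pass, up to any prescribed error. This holds unconditionally, for all head dimensions outside a logarithmically sparse set. Under a non-uniform form of the Orthogonal Vectors Hypothesis, the same ratio holds at infinitely many sizes for randomized algorithms that return only the greedy token and may make a small constant error in every attention head. In both settings the largest possible saving is $1/(2L)$, attained by reusing the first layer alone. Our hard models have $H$ heads of dimension $d$ per layer and residual width $\Theta(LHd)$. The main tool is a direct sum theorem for causal attention that preserves the leading constant.

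## 1 Introduction

Autoregressive (AR) image generators usually decode with classifier-free guidance (Ho and Salimans, 2022), which extrapolates from unconditional logits toward conditional ones. Each token therefore takes two forward passes. Zhou et al. (2026) find that the two passes largely agree on their top-ranked tokens and ask whether both must be paid for. Their method, AttnReuse, substitutes conditional for unconditional attention in half of the layers. It saves about 25% of the attention operations with little loss of quality, and skipping all unconditional attention would save 50%.

Existing lower bounds cannot locate the limit in this range. They fix the exponent of the running time, while the question concerns a constant factor. The optimal constant is unknown even for one attention head. Nor must two computations cost twice as much as one: a matrix can be multiplied by many vectors faster than by each in turn. We consider three questions.

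> 1. *How much attention can the two passes share without changing the guided logits?*
> 2. *Can an arbitrary exact algorithm save more?*
> 3. *Does it help to approximate the attention and ask only for the greedy token?*

For the first question, the first layer can be shared exactly, using the attention decomposition of Zhou et al. A guided transformer with $L$ layers of $H$ heads then needs $(2L-1)H$ head computations instead of $2LH$ (Proposition 4.1).

For the second, we construct a transformer on which this count is optimal. Any program for its guided logits can be converted into a program for one head that is almost $(2L-1)H$ times cheaper per query–key pair. The conversion counts all operations and assumes nothing about how the program works. At long context, and outside a sparse set of head dimensions, the worst-case ratio of guided to unguided cost is therefore $2-1/L$ up to any prescribed error (Theorem 5.1).

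For the third, we give a similar conversion that uses only the greedy tokens of an approximate decoder. Iterating it turns a constant-factor gain at all sizes and tolerances into a truly subquadratic attention algorithm. If there is no such algorithm, the same ratio holds for suitable small constant tolerances at infinitely many sizes (Theorem 5.3).

In these regimes, **the worst-case saving over two passes is $1/(2L)$**, which is about 1.6% for 32 layers. A larger guaranteed saving has to use restrictions on the models or their inputs.

## 2 Related Work

**Accelerating classifier-free guidance.** DiTFastAttn (Yuan et al., 2024) and FasterCache (Lv et al., 2024) exploit the similarity of the two branches in diffusion transformers. LiteVAR (Xie et al., 2024) and AttnReuse (Zhou et al., 2026) share attention between the branches of AR models. These savings are measured on trained models. Chen et al. (2024) instead fine-tune the model so that it needs no guidance. We keep the weights fixed and ask what can be guaranteed.

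**Hardness of attention.** Approximating one head on $T$ tokens takes $T^{2-o(1)}$ time under fine-grained hypotheses (Alman and Song, 2023; Gupta et al., 2025; Haverbeck et al., 2026). Such results are usually stated under SETH. Huang and Chen (2026) note recent refutations of SETH and observe that the first two need only the Orthogonal Vectors Hypothesis. We do not use SETH.

The closest work is Saha et al. (2026), who pose the direct sum question for transformers. They prove that $LH$ heads need $LHT^{2-o(1)}$ time under the 3-OV hypothesis. For embedding dimension linear in $T$, they also prove lower bounds for circuits with exponential gates; arXiv:2612.33089 considers machine models. Saha et al. allow $L$ and $H$ to grow and, in their first result, use a narrower residual stream than ours. For fixed $L$ and $H$, however, the factor $T^{o(1)}$ hides the difference between one pass and two. To our knowledge, no earlier direct sum theorem for transformers determines the leading constant of the total cost.

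**Techniques.** Yu and Alman (2025) simulate long attention by calls to short transformers. We need a simulation that wastes a vanishing fraction of the work and respects the order in which tokens arrive. Amplifying a constant gain by recursion goes back to Strassen (1969). The transcendence degree argument is classical (Bürgisser et al., 1997), and Saha et al. also extract attention weights by differentiation. Estimating softmax sums through inner product search is known (Mussmann and Ermon, 2016; Haris, 2024; Zharkov et al., 2026), and our estimator is a variant of priority sampling (Duffield et al., 2007).

## 3 Preliminaries

We fix $L\ge2$, $H\ge1$ and a guidance scale $\lambda>0$, and write $m=(2L-1)H$. Implied constants may depend on them.

**Transformers.** The input is a text embedding $h_0$ followed by visual embeddings $h_1,\dots,h_T$. These are arbitrary vectors in $\mathbb R^D$. Each head maps the hidden states linearly to $q_t,k_t,v_t\in\mathbb R^d$ and computes
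$$o_t=\frac{\sum_{l\le t}e^{q_t^\top k_l}v_l}{\sum_{l\le t}e^{q_t^\top k_l}}.$$
A layer adds linear images of its $H$ head outputs to $h_t$. It then adds the gated feed-forward map (Shazeer, 2020)
$$W_3\big(\mathrm{ReLU}(W_1h_t+b_1)\odot(W_2h_t+b_2)\big).$$
The logits are a linear function of the last hidden state.

For $d\le T^{1/4}$, let $\mathcal M(T,d)$ be the class of such models whose residual width, feed-forward width and vocabulary size are at most $T^{1/4}$. All work outside attention then takes $O(T^{3/2})$ operations.

**Classifier-free guidance.** As in the theoretical model of Zhou et al., the conditional branch reads $h_0,\dots,h_T$ and the unconditional branch omits $h_0$. The guided logits are
$$\mathrm{logit}^\lambda_t=(1+\lambda)\,\mathrm{logit}^{\rm cond}_t-\lambda\,\mathrm{logit}^{\rm uncond}_t,\qquad 1\le t\le T.$$

**Cost of computation.** We use a real RAM in which $+,-,\times,\div,\exp,\log$, comparisons and memory accesses take one step. Addresses are $O(\log T)$-bit integers, and there is no floor operation on reals. Copies of a subroutine have private memories and can be suspended and resumed in one step. Randomized programs can draw uniform integers and uniform reals in $(0,1)$.

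A program may be tailored to $T$, $d$ and the weights. Its *cost* is its length, including stored constants, plus its worst-case number of steps. In the *online* mode it must answer position $t$ before reading position $t+1$. In the *offline* mode it sees the whole input. All results hold in either mode, used consistently throughout.

**Exact tasks.** Attention on $(q_t,k_t,v_t)_{t=1}^T$ is the task of computing
$$S_t=\sum_{l\le t}e^{q_t^\top k_l}v_l,\qquad Z_t=\sum_{l\le t}e^{q_t^\top k_l}$$
for all $t$. Let $A(T,d)$ be its optimal deterministic cost. Let $G(T,d)$ be the optimal deterministic cost of the guided logits, maximized over models in $\mathcal M(T,d)$. Define the unguided cost $U(T,d)$ in the same way for the conditional logits.

**Approximate tasks.** Write $\bar v_t=\max_{l\le t}\|v_l\|_2$, and read $0/0$ as $0$. Let $A_\varepsilon(T,d)$ be the optimal randomized cost of estimates that satisfy, for every input and every $t$,
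$$\mathbb E\,\mathrm{err}_t\le\varepsilon,\qquad \mathrm{err}_t=\min\Big\{1,\ \frac{\|\hat S_t-S_t\|_2}{Z_t\bar v_t}+\frac{|\hat Z_t-Z_t|}{Z_t}\Big\}.$$

An *$\varepsilon$-evaluation* of a branch is a random evaluation in which every head, at every position, returns some $\hat o_t$ with $\mathbb E[\|\hat o_t-o_t\|_2/\bar v_t]\le\varepsilon$. Here $o_t$ and $\bar v_t$ refer to the vectors that the head receives in that evaluation. All other operations are exact.

A guided *$\varepsilon$-decoder* outputs one token per position. For every fixed input, its output must admit a coupling with $\varepsilon$-evaluations of the two branches under which each token maximizes the resulting guided logits. The decoder need not carry out these evaluations. Unguided decoders are defined likewise with the conditional branch. We write $G_\varepsilon(T,d)$ and $U_\varepsilon(T,d)$ for the optimal costs, maximized over $\mathcal M(T,d)$.

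## 4 Lossless Attention Reuse in the First Layer

**Proposition 4.1.** *At every size $(T,d)$ with $d\le T^{1/4}$,*
$$U\le LH\,A+O(T^{3/2}),\qquad G\le m\,A+O(T^{3/2}).$$
*The same bounds hold for $U_\varepsilon$ and $G_\varepsilon$, with $A_{\varepsilon/4}$ in place of $A$.*

*Proof.* Evaluate position $0$ directly. For each head, run an attention program on the visual positions. In the conditional branch, add the text term $e^{q_t^\top k_0}(v_0,1)$ to $(S_t,Z_t)$. In the first layer both branches have the same visual queries, keys and values, so one call serves both. This makes $LH$ calls without guidance and $m$ calls with it.

In the approximate case, use fresh randomness for each call. Adding the exact text term does not increase $\mathrm{err}_t$. Let $\hat o_t$ be the projection of $\hat S_t/\hat Z_t$ onto the ball of radius $\bar v_t$, or $0$ if $\hat Z_t\le0$. If $\mathrm{err}_t\le1/2$, then $\hat Z_t\ge Z_t/2$ and $\|\hat o_t-o_t\|_2\le2\bar v_t\,\mathrm{err}_t$. Otherwise the error is at most $2\bar v_t\le4\bar v_t\,\mathrm{err}_t$. ∎

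## 5 Theoretical Limits of Attention Reuse

The first theorem shows that Proposition 4.1 has the right leading constant.

**Theorem 5.1 (Exact logits).** *Let $a_d=\limsup_{T\to\infty}A(T,d)/T^2$.*

1. *(One head.) The sequence $a_d$ is nondecreasing, and $1/2\le a_d=O(d)$.*
2. *(Direct sum.) For every fixed $d\ge3$, as $T\to\infty$,*
$$a_{d-2}-o(1)\ \le\ \frac{G(T,d)}{(2L-1)H\,T^2}\ \le\ a_d+o(1).$$
*The same bounds hold for $U(T,d)/(LH\,T^2)$.*
3. *(Cost of guidance.) Let $\gamma\in(0,1)$ and $\Delta\ge3$. All but $O(\gamma^{-1}\log\Delta)$ of the dimensions $d\le\Delta$ satisfy*
$$\Big|\frac{G(T,d)}{U(T,d)}-\Big(2-\frac1L\Big)\Big|\le\gamma\qquad\text{for all sufficiently large }T.$$

*The lower bounds are attained by models of residual width at most $8LHd$.*

The ratio is determined even though the constants $a_d$ are not. Fast matrix multiplication, for example, may lower the cost of attention, but it lowers the guided and unguided costs in the same proportion.

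For approximate computation we need a hardness assumption.

**Assumption 5.2 (No subquadratic attention).** There is no $\alpha>0$ such that $A_{1/10}(T,d)=O(d^2T^{2-\alpha})$ for all $\log T\le d\le T$.

This follows from the Orthogonal Vectors Hypothesis in moderate dimension (Gao et al., 2017), taken for the non-uniform randomized programs of Section 3. That hypothesis rules out cost $T^{2-\alpha}\mathrm{poly}(d)$ for deciding whether two sets of $T$ vectors in $\{0,1\}^d$ contain an orthogonal pair. To see the implication, list the first set twice as keys. Use the second set, multiplied by $-\log(100T)$, as the last $T$ queries. Then $Z_t\ge1$ if query $t$ has an orthogonal key, and $Z_t\le1/50$ otherwise. A majority over $O(\log T)$ repetitions decides every query.

**Theorem 5.3 (Approximate greedy decoding).** *Under Assumption 5.2, for every $\gamma\in(0,1)$ there are arbitrarily small constants $\varepsilon>0$ such that*
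$$\Big|\frac{G_\varepsilon(T,d)}{U_\varepsilon(T,d)}-\Big(2-\frac1L\Big)\Big|\le\gamma$$
*for infinitely many pairs $(T,d)$ with $\log T\le d\le T^{1/5}$. The hard models again have residual width at most $8LHd$.*

### 5.1 Proof Sketch

In the hard model, the first layer detects whether the text token is present. The two branches then load different keys into all later layers. One guided evaluation thus attends to $m$ unrelated streams of keys and processes about $mT^2/2$ query–key pairs.

We use this model to compute one head on $N\gg T$ tokens. A short evaluation covers a triangle of pairs, and in the online mode we cannot reverse time to join two triangles into a square. Instead, we re-insert each key periodically, with periods and phases chosen so that staggered triangles cover almost every pair once. About $N^2/(mT^2)$ evaluations suffice. Together with a quadratic lower bound for one head, this gives Theorem 5.1.

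A greedy token cannot carry an attention output, but it can point to a small bucket containing a dominant key. Randomly perturbed scores turn such pointers into an estimate of attention. This reduction enlarges the length and the error by constant factors. Running every evaluation twice squares the error, which resets it at twice the cost. If each round gained a constant factor, many rounds followed by one reset would still gain, and repeating this cycle would contradict Assumption 5.2.

## 6 Conclusion

For worst-case weights at long context, sharing the first layer is optimal for exact CFG at almost all head dimensions. Under Assumption 5.2 it is also optimal, at infinitely many sizes, for approximate greedy decoding with small constant error.

These results do not conflict with the savings that AttnReuse achieves on trained models. They are asymptotic, allow arbitrary real embeddings, and omit normalization layers. The hard models are also wider than the customary $D=Hd$ by a factor $O(L)$. We have not determined whether the ratio remains $2-1/L$ at that width, or whether the exceptional dimensions in Theorem 5.1 can be removed.

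## References

Alman, J. and Song, Z. (2023). Fast attention requires bounded entries. *NeurIPS*.

Bürgisser, P., Clausen, M. and Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

Chen, H., Su, H., Sun, P. and Zhu, J. (2024). Toward guidance-free AR visual generation via condition contrastive alignment. arXiv:2410.09347.

Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6).

Gao, J., Impagliazzo, R., Kolokolova, A. and Williams, R. (2017). Completeness for first-order properties on sparse structures with algorithmic applications. *SODA*.

Gupta, S., Huang, B., Saha, B., Xu, Y. and Ye, C. (2025). Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.

Haris, T. (2024). $k$NN attention demystified: A theoretical exploration for scalable transformers. arXiv:2411.04013.

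Haverbeck, L., Amo Alonso, C., Posada-Moreno, A. F., Trimpe, S. and Pavone, M. (2026). Efficiently approximating attention is hard. arXiv:2609.37261.

Ho, J. and Salimans, T. (2022). Classifier-free diffusion guidance. arXiv:2207.12598.

Huang, Z. and Chen, G. (2026). Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055.

Lv, Z. et al. (2024). FasterCache: Training-free video diffusion model acceleration with high quality. arXiv:2410.19355.

Mussmann, S. and Ermon, S. (2016). Learning and inference via maximum inner product search. *ICML*.

Saha, B., Xu, Y., Ye, C. and Yu, H. (2026). On the computational hardness of transformers. arXiv:2603.11332.

Shazeer, N. (2020). GLU variants improve transformer. arXiv:2002.05202.

Strassen, V. (1969). Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 354–356.

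*Transformers are hard for machines, not only for circuits* (2026). arXiv:2612.33089.

Xie, R. et al. (2024). LiteVAR: Compressing visual autoregressive modelling with efficient attention and quantization. arXiv:2411.17178.

Yu, H. and Alman, J. (2025). Two heads are better than one: Simulating large transformers with small ones. *NeurIPS*.

Yuan, Z. et al. (2024). DiTFastAttn: Attention compression for diffusion transformer models. arXiv:2406.08552.

Zharkov, S., Singal, K., Padaki, A. and Andoni, A. (2026). Attention via black-box vector search. arXiv:2610.10135.

Zhou, Z., Pan, J., Zhang, F., Bergemann, D. and Yang, Z. (2026). Demystifying classifier-free guidance for auto-regressive image generation. arXiv:2611.29002.

## A Technical Preliminaries for the Proof

**The guided models.** Let $\mathbf e$ be the last basis vector of $\mathbb R^d$. There are $m$ *lanes*: an unconditional lane for every head $(\ell,h)$, and a conditional lane for every head with $\ell\ge2$. The residual stream consists of one scalar flag and the following slots in $\mathbb R^d$:

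- a query slot $\mathsf Q$;
- key and value slots $\mathsf K_{\ell h},\mathsf V_{\ell h}$ for the unconditional lanes;
- key and value slots $\mathsf K'_{\ell h},\mathsf V'_{\ell h}$ for the conditional lanes;
- an output slot $\mathsf O_{\ell h}$ for each head, and a readout slot $\mathsf Y_j$ for each lane $j$.

Coordinates not specified in an input are zero. Head $(\ell,h)$ reads $\mathsf Q,\mathsf K_{\ell h},\mathsf V_{\ell h}$ and writes to $\mathsf O_{\ell h}$.

With $y=\mathbf e^\top\mathsf O_{11}$, the first feed-forward map computes
$$\chi=\mathrm{ReLU}(2y-\tfrac12)-\mathrm{ReLU}(2y-\tfrac32)\in[0,1].$$
It stores $\chi$ as the flag. For $\ell\ge2$ it also adds $\chi(\mathsf K'_{\ell h}-\mathsf K_{\ell h})$ to $\mathsf K_{\ell h}$ and $\chi(\mathsf V'_{\ell h}-\mathsf V_{\ell h})$ to $\mathsf V_{\ell h}$. Each coordinate takes two gated units. Note that $\chi=0$ for $y\le1/4$ and $\chi=1$ for $y\ge3/4$. We call a flag *correct* if it equals $1$ in the conditional branch or $0$ in the unconditional branch.

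The last feed-forward map sets $\mathsf Y_j=\chi\,\mathsf O_{\ell h}$ for a conditional lane and $\mathsf Y_j=-(1-\chi)\mathsf O_{\ell h}$ for an unconditional lane. The other feed-forward maps are zero. All widths are at most $8LHd$. If both flags at a position are correct, then
$$(1+\lambda)\mathsf Y_j^{\rm cond}-\lambda\mathsf Y_j^{\rm uncond}=\begin{cases}(1+\lambda)\,\mathsf O^{\rm cond}_{\ell h}&\text{for a conditional lane},\\ \lambda\,\mathsf O^{\rm uncond}_{\ell h}&\text{for an unconditional lane}.\end{cases}\tag{A.1}$$

We attach two different output maps to this body.

- The *sum model* has the coordinates of the $\mathsf Y_j$ as its logits.
- The *search model* uses $P=\lfloor T^{1/(4m)}\rfloor$ unit vectors $c_1,\dots,c_P$, orthogonal to $\mathbf e$, at pairwise distance at least $1$. Its tokens are tuples $(i_j)_j$ with one label in $[P]$ per lane, and their logits are $\sum_jc_{i_j}^\top\mathsf Y_j$.

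The vectors $c_i$ exist for $d\ge\log T$ and large $T$. By Hoeffding's inequality, a normalized random sign vector has inner product above $1/2$ with a given unit vector with probability at most $e^{-(d-1)/8}<1/P$. They can therefore be chosen one at a time.

**The unguided models.** These have one lane per head and no feed-forward maps, and their logits read $\mathsf O_{\ell h}$ in place of $\mathsf Y_j$. We write $\mu$ for the number of lanes, so $\mu=m$ with guidance and $\mu=LH$ without it.

**Runs.** A *run* is one execution of a program for one of these models. It has at most $T-1$ *steps*, and unused final positions are filled with zeros. At each step we feed one query, and one key to every lane. The run *holds* all keys fed so far, including those of the current step.

**Lemma A.1 (What one run computes).** *The following hold for the guided and the unguided models, with $O(d)$ extra operations per step.*

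*(a) Let queries, keys and values lie in $\mathbb R^{d-2}$. From the exact logits of the sum model, one obtains at each step the sum of $e^{q^\top k}(v,1)$ over all held keys.*

*(b) Let queries and keys lie in $\mathbb R^{d-1}$. Each key carries a label in $[P]$, and a lane may be fed a dummy instead of a key. Suppose that at some step the score of one held key exceeds that of every other held key by at least $\log(100T)$. Then the token that an $\varepsilon$-decoder for the search model outputs at this step lists its label with probability at least $1-20\varepsilon$.*

*Proof.* Pad queries and keys with zeros to length $d$, and add $\Lambda\mathbf e$ to each query, where
$$\Lambda=\log(100T)+\|q\|_1\max_{\text{held }k}\|k\|_\infty.$$
In the guided models, give the text token $\mathsf K_{1h}=\mathsf V_{1h}=\mathbf e$. Its first-layer score is $\Lambda$, while all other scores below are at most $\Lambda-\log(100T)$. No visual value has a component along $\mathbf e$. At every step the exact value of $y$ is therefore at least $0.99$ in the conditional branch and $0$ in the unconditional branch.

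(a) Set $h_1=0$, start the steps at position $2$, and store each value as $(v,1,0)$. The flags are correct at every step. At positions $0$ and $1$ the keys and values of layers $\ell\ge2$ are zero, whatever the flag.

Let $(S,Z)$ be the sum of $e^{q^\top k}(v,1)$ over one lane. In the branch of that lane, its head outputs
$$\frac{(S,Z,0)}{n_0+Z},$$
where $n_0=2$ if the text token is present and $n_0=1$ otherwise. By (A.1) the guided logits reveal this vector. Its coordinate $Z/(n_0+Z)$ determines $Z$, and then $S$. We add the results over the lanes. In the unguided model, take $h_0=0$ and read the same vectors directly.

(b) A key with label $i$ gets the value $c_i$. A dummy has key $-\mathbf e$ and value $0$, so its score is $-\Lambda$. In the guided model the text token carries dummies in all lanes with $\ell\ge2$. In the unguided model it carries dummies in all lanes.

Since $\chi\in[0,1]$, every key or value that a head receives is a convex combination of entries fed at that position. All values thus have norm at most $1$. By Markov's inequality, a given head errs by more than $1/5$ at a given position with probability at most $5\varepsilon$. An error of at most $1/5$ in head $(1,1)$ leaves the flag correct.

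Suppose the dominant key has label $i$ and was fed to lane $j$ at position $l$, and let $t$ be the current position. With probability at least $1-20\varepsilon$, all of the following hold:

- both flags at $t$ are correct;
- the flag at $l$ is correct in the branch of lane $j$;
- the head of lane $j$ errs by at most $1/5$ at $t$ in that branch.

That head then receives the dominant key itself. Every other position has a score lower by at least $\log(100T)$, because this bound is preserved by convex combinations. The exact output is within $0.02$ of $c_i$, so the returned output is within $0.22$ of it. Hence $c_i$ is the unique nearest code vector and has the largest inner product with the output.

The logit is a sum over lanes. By (A.1), every maximizing token has $i_j=i$. In the unguided model only the last of the three conditions is needed. ∎

## B Proofs of Theorems 5.1 and 5.3

**Proof Roadmap.** Step 1 bounds the cost of one exact head. Step 2 covers a long attention problem by runs, and Step 3 deduces Theorem 5.1. Step 4 estimates attention from greedy tokens. Step 5 iterates that reduction to prove Theorem 5.3.

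### B.1 Step 1: The Cost of One Exact Head

**Lemma B.1.** *We have $A(T,1)\ge T(T+1)/2$.*

*Proof.* A program of finite cost has finitely many computation paths, so one path is followed on a subset of $\mathbb R^{3T}$ of positive measure. This path is a straight-line program, which is analytic on the open set where it is defined. Some connected component of that open set meets the subset in positive measure. By the identity theorem, the path computes $S_1,\dots,S_T$ on the whole component.

Suppose the path uses $n$ exponentials and logarithms. Let $\mathbb K$ be the field of functions on the component generated over $\mathbb R$ by their results and the $3T$ inputs. Its transcendence degree is at most $3T+n$. By induction along the path, $\mathbb K$ contains every intermediate value and its partial derivatives. It therefore contains
$$\partial S_t/\partial v_l=e^{q_tk_l}\qquad\text{for all }l\le t.$$

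These exponentials and the inputs are algebraically independent. A relation among them would have the form $\sum_i\pi_i(x)e^{\phi_i(x)}=0$, with nonzero polynomials $\pi_i$ and distinct quadratic forms $\phi_i$. By analyticity it would hold on all of $\mathbb R^{3T}$. Choose $x$ such that all $\pi_i(x)$ are nonzero and the values $\phi_i(x)$ are distinct. Along the ray through $x$, the term with the largest $\phi_i(x)$ eventually dominates, which is a contradiction. Thus $n\ge T(T+1)/2$. ∎

### B.2 Step 2: Covering Attention by Runs

Fix an integer $s\ge3$ and let $T\ge s^2$. Set
$$u=\Big\lfloor\frac{T-1}{s}\Big\rfloor,\qquad g=\mu u\binom s2,\qquad B=s^2u.$$
An *epoch* consists of $u$ steps. A *chunk* consists of $\mu u$ keys, which is what a run takes in during one epoch.

**Lemma B.2 (Staggered runs).** *Suppose $g$ keys are known in advance and $B$ queries arrive one at a time. There is a schedule of fewer than $s^2+s$ runs, each of $s$ epochs, with the following properties.*

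1. *Each query is fed to $s$ runs when it arrives.*
2. *The chunks that these $s$ runs completed in earlier epochs partition the $g$ keys.*
3. *No run holds a key twice.*

*Proof.* Split the keys into $\binom s2$ chunks, indexed by pairs $(j,\rho)$ with $1\le j\le s-1$ and $\rho\in\mathbb Z/j\mathbb Z$. The queries fill epochs $1,\dots,s^2$. Outside these epochs we feed zero queries.

For $1\le a\le s^2+s-1$, run $a$ occupies epochs $a-s+1,\dots,a$. In epoch $a-j$, for $1\le j\le s-1$, it is fed chunk $(j,\,a\bmod j)$. In its last epoch it is fed chunk $(2,\,(a+1)\bmod2)$. These $s$ chunks are distinct. Epochs before epoch $1$ can be executed in advance, since the keys are known.

In epoch $i\in[s^2]$, the active runs are $a=i,\dots,i+s-1$. Run $a$ has completed chunk $(j,\,a\bmod j)$ exactly when $a\le i+j-1$. For each $j$, these are $j$ consecutive values of $a$, so they meet each residue modulo $j$ once. ∎

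For an attention problem of length $N$, cut time into *blocks* of $B$ steps. Before block $b=0,1,\dots$, there are $bB$ known keys, which form $\lfloor bB/g\rfloor$ full *groups* of $g$ keys. Apply Lemma B.2 to each block and each of its full groups. Since $su\ge T-s\ge(1-1/s)T$, the number of runs is at most
$$(s^2+s)\,\frac{N^2+NB}{2gB}=\frac{s+1}{s-1}\cdot\frac{N^2+NB}{\mu(su)^2}\le\big(1+O(1/s)\big)\frac{N^2+NB}{\mu T^2}.\tag{B.1}$$

### B.3 Step 3: Proof of Theorem 5.1

**Part 1.** Lemma B.1 gives $a_1\ge1/2$. Padding with zeros gives monotonicity, and direct evaluation gives $a_d=O(d)$.

**Part 2.** The upper bounds follow from Proposition 4.1. For the lower bound, fix $s$, and take $T\ge s^2$ large enough that the guided sum model lies in $\mathcal M(T,d)$. We compute attention of length $N$ and dimension $d-2$ with the runs of Step 2.

By Lemma A.1(a), each run returns the sum over its held keys. For each query and group, add the $s$ returned sums. Then subtract the terms of the chunks still being fed, computing these terms directly. By Lemma B.2, the result is the sum over the group.

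At most $s\mu u=2g/(s-1)$ terms are subtracted per query and group. The subtraction and the extra operations of Lemma A.1 therefore cost $O(dg/s)$. At most $g+B$ keys per query lie outside the full groups, and we handle them directly. By (B.1),
$$A(N,d-2)\le(N^2+NB)\Big[\big(1+O(1/s)\big)\frac{G(T,d)}{mT^2}+O(d/s)\Big]+O\big(dN(g+B)\big).$$
Dividing by $N^2$ and letting $N\to\infty$ gives
$$a_{d-2}\le\big(1+O(1/s)\big)\frac{G(T,d)}{mT^2}+O(d/s).$$
The implied constants do not depend on $T$ or $s$. Take the lower limit in $T$, and then let $s\to\infty$. The unguided sum model gives the bound for $U$ in the same way, with $\mu=LH$.

**Part 3.** Each ratio $a_d/a_{d-2}$ is at least $1$, and
$$\prod_{d=3}^{\Delta}\frac{a_d}{a_{d-2}}=\frac{a_\Delta a_{\Delta-1}}{a_1a_2}=O(\Delta^2).$$
Hence only $O(\gamma^{-1}\log\Delta)$ of these ratios exceed $1+\gamma/3$. For every other $d\ge3$, Part 2 places $G/U$ within a factor $1+\gamma/3+o(1)$ of $m/(LH)=2-1/L$. ∎

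### B.4 Step 4: From Greedy Tokens to Attention

Write $M_\varepsilon=\min\{G_\varepsilon/m,\ U_\varepsilon/(LH)\}$ for the smaller of the two costs per lane.

**Lemma B.3.** *Fix $\gamma\in(0,1)$, $\varepsilon\in(0,1/20)$ and $r\in\{1,2\}$, and set $\delta=(20\varepsilon)^r$. Fix a sufficiently large integer $\Gamma$. For all large $N$ and all $\log N\le d\le N^{1/6}$, with $T=\lfloor N/\Gamma\rfloor$,*
$$\frac{A_{14\delta}(N,d)}{N^2}\le r\Big(1+\frac\gamma2\Big)\frac{M_\varepsilon(T,d+2)}{T^2}+O\big(dN^{-1/(4m)}\big).$$
*The implied constant may depend on the fixed parameters.*

*Proof.* Use the search model of head dimension $d+2$, guided or unguided according to which term attains $M_\varepsilon$. For large $N$ it lies in $\mathcal M(T,d+2)$, so it has an $\varepsilon$-decoder of cost at most $\mu M_\varepsilon(T,d+2)$.

**The algorithm.** When key $l$ arrives, draw $\zeta_l$ uniformly from $(0,1)$. Independently assign the key to one of $R=\lceil2\delta^{-9}\rceil$ classes, uniformly at random. Give it the label $\lceil lP/N\rceil$.

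Feed keys in the form $(k_l,-\log\zeta_l)$ and queries in the form $\beta(q_t,1)$, where $\beta=\log_2(100T)$. For query $t$, define
$$w_l=e^{q_t^\top k_l},\qquad p_l=w_l/\zeta_l.$$
We call $p_l$ the *priority* of key $l$. Its score in a run is $\beta\log p_l$.

For each block and each class, start two kinds of runs.

- Split the keys of the class that precede the block into groups of $g$, completing the last group with dummies. Apply Lemma B.2 to each group.
- For each pair of epochs $i\le i'$ of the block, feed one run the steps of epoch $i$ and then, if $i'>i$, those of epoch $i'$. Its first lane receives the arriving key if that key belongs to the class. All other entries are dummies.

Every key $l\le t$ is then held by some run that receives query $t$. That run holds only keys of the same class with index at most $t$, each at most once. Execute every run $r$ times, with independent randomness.

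At step $t$, call a key $l\le t$ a *candidate* if its label occurs in one of the tokens just returned. Compute the priorities of the candidates directly, and let $\hat\tau$ be $\delta^3$ times the largest. Output
$$(\hat S_t,\hat Z_t)=\sum_{\text{candidates }l:\ p_l\ge\hat\tau}\max\{w_l,\hat\tau\}\,(v_l,1).$$
If there is no candidate, output zero.

**Cost.** Beyond the runs counted in (B.1), there are at most $R(s^2+s+s^4)$ runs per block, and there are $O(N/(sT)+1)$ blocks. Choose $s$ large in terms of $\gamma$, and then $\Gamma$ large in terms of $s$, $R$ and $\gamma$. The number of runs is then at most $(1+\gamma/2)N^2/(\mu T^2)$. Executing them $r$ times gives the first term of the bound.

The number of runs is bounded independently of $N$, and each label names at most $\lceil N/P\rceil$ keys. All remaining work therefore costs $O(dN^2/P)$, which gives the second term.

**Finding the keys of high priority.** Fix $t$, consider only keys $l\le t$, and write $Z=Z_t$ and $\bar v=\bar v_t$. Let $p^*$ be the largest priority, attained at $l^*$, and set $\tau=\delta^3p^*$.

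Let $\mathcal E_0$ be the event $\delta Z\le p^*\le Z/\delta$. We have
$$\Pr(p^*>Z/\delta)\le\sum_l\frac{\delta w_l}{Z}=\delta,\qquad \Pr(p^*<\delta Z)=\prod_l\Big(1-\frac{w_l}{\delta Z}\Big)_+\le e^{-1/\delta}\le\delta.$$
On $\mathcal E_0$, the threshold satisfies $\delta^4Z\le\tau\le\delta^2Z$.

Let $\mathcal E_1$ be the event that no two keys of priority at least $\delta^4Z/2$ share a class. The expected number of such keys is at most $2\delta^{-4}$. By independence, the expected number of pairs of them is at most $2\delta^{-8}$. Hence $\Pr(\mathcal E_1^c)\le2\delta^{-8}/R\le\delta$.

Condition on all the $\zeta_l$ and all the classes, which fixes the inputs of every run. On $\mathcal E_0\cap\mathcal E_1$, a key with $p_l\ge\tau$ has at least twice the priority of any other key in its class. Its score leads by at least $\beta\log2=\log(100T)$. By Lemma A.1(b), it fails to be a candidate with conditional probability at most $(20\varepsilon)^r=\delta$.

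**The ideal estimator.** Define
$$X_l=\max\{w_l,\tau\}\,\mathbf 1\{p_l\ge\tau\}.$$
Now condition only on $l^*$ and $p^*$. The other $\zeta_l$ are then independent and uniform on $(w_l/p^*,1)$. If $w_l\ge\tau$, then $X_l=w_l$. If $w_l<\tau$ and $l\ne l^*$, then
$$\Pr(p_l\ge\tau\mid l^*,p^*)=\frac{w_l/\tau-w_l/p^*}{1-w_l/p^*}\in\Big[(1-\delta^3)\frac{w_l}{\tau},\ \frac{w_l}{\tau}\Big].$$
Thus each $X_l$ with $l\ne l^*$ has conditional mean in $[(1-\delta^3)w_l,\,w_l]$ and conditional variance at most $\tau w_l$. Also $0\le X_{l^*}-w_{l^*}\le\tau$. On $\mathcal E_0$ it follows that
$$\mathbb E\Big[\Big\|\sum_l(X_l-w_l)v_l\Big\|_2\ \Big|\ l^*,p^*\Big]\le\bar v\big(\tau+\delta^3Z+\sqrt{\tau Z}\big)\le3\delta Z\bar v.$$
The same bound holds with $1$ in place of $v_l$ and $\bar v$. Moreover, $\mathbb E[\sum_lX_l\mid l^*,p^*]\le Z+\tau\le2Z$ on $\mathcal E_0$.

**Total error.** With probability at least $1-4\delta$, both $\mathcal E_0$ and $\mathcal E_1$ hold and $l^*$ is a candidate. The complement contributes at most $4\delta$ to $\mathbb E\,\mathrm{err}_t$, since $\mathrm{err}_t\le1$.

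On this good event $\hat\tau=\tau$, so the output is $\sum_lX_l(v_l,1)$ with the non-candidates omitted. The error of the full sum contributes at most $6\delta$. The omitted $X_l$ have expected total at most $2\delta Z$, so they contribute at most $4\delta$. Hence $\mathbb E\,\mathrm{err}_t\le14\delta$. ∎

### B.5 Step 5: Proof of Theorem 5.3

We claim that, for every $\gamma\in(0,1)$, there are arbitrarily small $\varepsilon$ such that
$$M_\varepsilon(T,d)\ge(1-\gamma)\big(A_{\varepsilon/4}(T,d)+T^{7/4}\big)\tag{B.2}$$
at infinitely many pairs with $\log T\le d\le T^{1/5}$.

This claim implies the theorem. By Proposition 4.1, both $G_\varepsilon/m$ and $U_\varepsilon/(LH)$ are at most $A_{\varepsilon/4}+T^{7/4}$ for large $T$. Applying (B.2) with $\gamma/3$ puts their ratio between $1-\gamma/3$ and $1+\gamma/2$. Multiplying by $m/(LH)=2-1/L$ gives the stated bound.

To prove the claim, set $c=10^5$ and choose an integer $J\ge1$ with $2(1-\gamma/2)^{J+1}\le1/2$. Take any positive $\eta_0\le c^{-2J-1}$, and define $\eta_j=c^j\eta_0$ for $0\le j\le J$. Then $4\eta_j<1/20$ and $c\eta_J^2\le\eta_0$.

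Suppose that (B.2) holds at only finitely many pairs for each of the tolerances $\varepsilon=4\eta_j$. Write $f(\eta;N,d)=A_\eta(N,d)/N^2$, which is nonincreasing in $\eta$. Choose one $\Gamma$ that works in Lemma B.3 for all these tolerances and both values of $r$. We have $14(80\eta_j)^r\le c\eta_j^r$ and $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$. The lemma therefore gives
$$f(c\eta_j^r;N,d)\le r\Big(1-\frac\gamma2\Big)f\big(\eta_j;\lfloor N/\Gamma\rfloor,d+2\big)+O\big(dN^{-1/(4m)}\big)\tag{B.3}$$
for all large $N$ and all $\log N\le d\le N^{1/6}$.

Apply (B.3) first with $(j,r)=(J,2)$, and then with $(J-1,1),\dots,(0,1)$. This returns to the starting tolerance:
$$f(\eta_0;N,d)\le\tfrac12\,f\big(\eta_0;\lfloor N/\Gamma^{J+1}\rfloor,\ d+2J+2\big)+O\big(dN^{-1/(4m)}\big),$$
provided the intermediate pairs stay in the range of (B.3).

Start with $\log N\le d\le N^{1/20}$, and repeat this cycle as long as the length stays at least $\sqrt N$. There are $\Theta(\log N)$ cycles. The dimension remains $d+O(\log N)=O(d)$, which is below $N^{1/12}$ for large $N$, so every intermediate pair is in range. At the end, direct evaluation gives $f=O(d)$. Hence
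$$f(\eta_0;N,d)\le2^{-\Omega(\log N)}\,O(d)+O\big(dN^{-1/(8m)}\big)=O(dN^{-\alpha})$$
for some $\alpha\in(0,1/20]$.

For $d>N^{1/20}$, direct evaluation gives $f=O(d)=O(d^2N^{-\alpha})$. Since $\eta_0\le1/10$, these two bounds contradict Assumption 5.2. Therefore (B.2) holds infinitely often for one of the tolerances $4\eta_j$. These can be made arbitrarily small by decreasing $\eta_0$. ∎
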